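# The Limits of Monotone and Antimonotone Aggregates under the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ground logic programs with monotone and antimonotone aggregates ($\mathrm{LP}^{\mathcal A}_{m,a}$ programs) have a well-founded model that is computable in polynomial time. We ask whether this fragment covers every tractable aggregate: can an aggregate that is easy to evaluate on partial interpretations always be replaced, modularly, by an $\mathrm{LP}^{\mathcal A}_{m,a}$ program with the same well-founded behavior? The replacement may use auxiliary atoms, recursion, negation, and arbitrary polynomial-time monotone and antimonotone aggregates.

We show that such rewritings are polynomially equivalent to circuits for monotone extensions of the aggregate to inconsistent interpretations. The obstacle then appears already for *two-block* #sum literals, whose value on a partial interpretation is determined by four total interpretations. These literals can be rewritten in polynomial time if and only if P = NP. They have rewritings of polynomial size if and only if every monotone interpolation problem has a monotone solution with polynomial-size unrestricted circuits. This fails if one-way functions secure against circuits exist, or if NP ∩ coNP ⊄ P/poly. In contrast, the stable models of Pelov et al. can be preserved efficiently for every tractable aggregate.

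Without any assumption, we give two aggregate-free programs that agree on all total inputs, but whose well-founded consequences can be combined only at exponential cost, even with the standard monotone and antimonotone aggregates. It follows that removing either kind of static hazard from a Boolean circuit can be cheap while removing both is exponentially expensive.

## 1. Introduction

The well-founded semantics (Van Gelder, Ross, & Schlipf, 1991) assigns one three-valued model to each logic program. For ground programs this model can be found in polynomial time, which makes it useful both as a semantics and as an approximation of the answer sets. An extension of the language with aggregates should keep this property.

Alviano, Calimeri, Faber, Leone, and Perri (2011) achieve this for $\mathrm{LP}^{\mathcal A}_{m,a}$, the programs whose aggregate literals are monotone or antimonotone. Such a literal is evaluated on a partial interpretation by inspecting two total interpretations, the least and the greatest completion. They justify the restriction by proving that evaluation is coNP-complete for arbitrary literals.

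That argument shows that some restriction is needed. It does not tell us whether this particular restriction loses anything tractable. Familiar examples suggest that it does not. A sum of atoms with weights of both signs, for instance, becomes monotone once atoms are introduced for complements. Moreover, $\mathrm{LP}^{\mathcal A}_{m,a}$ admits every monotone aggregate computable in polynomial time, so a rewriting may invent new aggregates for the purpose. For the same reason, lower bounds for monotone circuits do not settle the question.

In this paper we show that, under standard complexity assumptions, the restriction does lose tractable aggregates, and we determine which assumption each form of the statement needs. The loss occurs as soon as two completions are replaced by four. Call a literal *two-block* if its atoms fall into two blocks such that fixing either block leaves a monotone or antimonotone function of the other. Programs with such literals have a polynomial-time well-founded semantics. All our results concern ground programs and modular rewritings, that is, replacements that are correct whatever values the atoms of the literal receive.

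The contributions are the following.

- We characterize the rewritings of a literal into $\mathrm{LP}^{\mathcal A}_{m,a}$. Up to polynomial-time conversions, they are circuits for monotone extensions of the literal to inconsistent interpretations (Theorem 5).

- We show that truth alone, falsity alone, and the stable models of Pelov, Denecker, and Bruynooghe (2007) can each be preserved efficiently for every tractable literal (Proposition 6).

- We prove that two-block #sum literals can be rewritten in polynomial time if and only if P = NP (Theorem 8).

- We prove that these literals have rewritings of polynomial size if and only if all tractable literals do, and that both statements are equivalent to an interpolation principle (Theorem 9). The principle is false if one-way functions secure against circuits exist, or if NP ∩ coNP ⊄ P/poly (Corollary 10).

- For rewritings that use only the standard monotone and antimonotone aggregates, we prove an unconditional exponential lower bound. It holds for literals whose truth and falsity are each defined by a small aggregate-free program (Theorem 12). This gives an exponential gap between one-sided and two-sided hazard-freeness of circuits (Corollary 13).

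Section 2 fixes the language and its semantics, and Section 3 gives the characterization. The hard literals are constructed in Section 4. Section 5 treats rewritings with arbitrary aggregates, and Section 6 those with standard ones. Section 7 discusses related work, and Section 8 concludes.

## 2. The $\mathrm{LP}^{\mathcal A}$ Language

We use the ground language of Alviano et al. (2011), with a definition of the well-founded model that also covers nonmonotone literals.

### 2.1 Syntax

A *literal* is an atom $a$, a negated atom $\mathtt{not}\ a$, or an *aggregate literal* $f(S)\prec k$. Here $\prec$ is one of $<,\le,>,\ge$, and $S$ is a finite set of pairs $\langle t:\mathit{conj}\rangle$, where $t$ is a tuple of constants and $\mathit{conj}$ is a conjunction of atoms. To evaluate the literal in a set $Z$ of true atoms, collect the distinct tuples that have a conjunction true in $Z$. Then apply $f$ to the multiset of their first components and compare the result with $k$.

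A *rule* has an atom as its head and a conjunction of literals as its body. A *program* is a finite set of rules. We write $B$ for a finite set containing all atoms under discussion. A literal is *over* $V$ if all its atoms belong to $V$. Sizes are lengths of encodings, and the size of a literal over $V$ includes $|V|$.

We fix a finite set of aggregate functions computable in polynomial time. It contains #count, #sum, #times, #min and #max. It also contains a function that reads the code of a Boolean circuit and a list of true inputs from its multiset, and returns the output of the circuit. Thus every circuit over atoms can be written as a literal, and every literal as a circuit, in polynomial time. In effect, any aggregate may be used and is charged for the cost of computing it. Circuits may contain negations unless stated otherwise.

A literal is *monotone* if it remains true when $Z$ grows, and *antimonotone* if it remains true when $Z$ shrinks. An $\mathrm{LP}^{\mathcal A}_{m,a}$ program contains only literals of these two kinds.

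### 2.2 Unfounded Sets and the Well-Founded Model

An *interpretation* is a pair $I=(I^+,I^-)$ of disjoint sets, the true and the false atoms. The remaining atoms are undefined, and $I$ is *total* if there are none. Pairs of sets are ordered by componentwise inclusion, written $\subseteq$.

A *completion* of $I$ is a set $Z\supseteq I^+$ disjoint from $I^-$. A literal is *true* with respect to $I$ if it holds in every completion, *false* if it holds in none, and *undefined* otherwise. Truth and falsity persist when $I$ grows. An *evaluation circuit* for a literal over $V$ computes its value from an interpretation over $V$.

**Definition 1 (Unfounded Set, Derivation)** A set $X$ of atoms is *unfounded* for a program $\mathcal P$ with respect to $I$ if $X\cap I^+=\emptyset$ and every rule with head in $X$ has a body literal that is false with respect to $(I^+,I^-\cup X)$.

A *true step* adds to $I^+$ the head of a rule whose body literals are all true with respect to $I$. A *false step* adds an unfounded set to $I^-$. A *derivation* is a sequence of steps starting from $(\emptyset,\emptyset)$. It is *complete* if no step changes its last interpretation.

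Throughout a derivation, every rule with a false head has a false body literal. Hence no atom becomes both true and false. Derivations are the well-founded inductions of Denecker and Vennekens (2007). The next proposition collects known facts, which we prove for completeness.

**Proposition 1** All complete derivations for $\mathcal P$ end in the same interpretation $\mathit{WF}(\mathcal P)$, the *well-founded model*. It is computable in polynomial time, given a polynomial-time procedure that evaluates the literals of $\mathcal P$ on interpretations. For $\mathrm{LP}^{\mathcal A}_{m,a}$ programs it is the model defined by Alviano et al. (2011).

**Proof.** Let a complete derivation end in $J$. We show by induction that every interpretation $I$ in any derivation satisfies $I\subseteq J$. For a true step this follows from persistence and completeness.

For a false step, let $X$ be unfounded with respect to $I\subseteq J$. Suppose that $X$ meets $J^+$. Consider the first step in the derivation of $J$ that makes an atom of $X$ true, and let it apply rule $r$ at $K$. Then $(I^+\cup K^+,\ I^-\cup K^-\cup X)$ is an interpretation. With respect to it, all body literals of $r$ are true and one is false, a contradiction. So $X$ misses $J^+$. It is therefore unfounded with respect to $J$, and $X\subseteq J^-$. Uniqueness follows by symmetry.

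To compute the greatest unfounded set, start with $X=B\setminus I^+$. Repeatedly remove from $X$ the head of a rule that has no false body literal with respect to $(I^+,I^-\cup X)$. By persistence, no member of an unfounded set is removed, and the final set is unfounded. At most $|B|$ steps of a derivation change the interpretation, which gives the time bound.

Finally, let $X\cap I^+=\emptyset$. An antimonotone literal is false with respect to $(I^+,I^-\cup X)$ exactly when it fails in $I^+$, that is, when it is false with respect to $I$. So on such sets $X$, Definition 1 agrees with the definition of Alviano et al. The iterates of their operator are increasing and consistent (their Theorems 7 and 8). Each iteration is therefore a false step followed by true steps, and no step changes the limit. □

Following Pelov et al. (2007) and Son and Pontelli (2007), a set $M$ is a *stable model* if it satisfies all rules and $(M,B\setminus M)$ can be reached from $(\emptyset,B\setminus M)$ by true steps.

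### 2.3 Two-Block Literals

**Definition 2 ($k$-Block Literal)** A literal over $V$ is *$k$-block* if $V$ can be partitioned into $V_1,\dots,V_k$ with the following property. For each $j$ and each assignment to the atoms outside $V_j$, the literal is monotone or antimonotone in the atoms of $V_j$. The direction may depend on the assignment.

We assume that the blocks are given with the literal. The one-block literals are exactly those allowed in $\mathrm{LP}^{\mathcal A}_{m,a}$. A *corner* of $I$ is a completion in which, within each block, the undefined atoms are all true or all false.

**Lemma 2** A $k$-block literal is true (resp. false) with respect to $I$ if and only if it holds (resp. fails) in every corner of $I$.

**Proof.** Take any completion and process the blocks in turn. With the other blocks fixed, the literal is monotone or antimonotone in the current one. Hence its value is kept either by making all undefined atoms of this block true, or by making them all false. We arrive at a corner with the value of the original completion. □

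There are at most $2^k$ corners. By Proposition 1, the well-founded model of a program with two-block literals is computable in polynomial time.

**Example 1** The literal
$$A_1=\#\mathtt{sum}\{\langle 1,1:s,a\rangle,\ \langle 1,2:b\rangle,\ \langle -1,3:s,b\rangle\}\ge 1$$
has the value of $a$ if $s$ is true, and the value of $b$ otherwise. It is neither monotone nor antimonotone. It is two-block, with blocks $\{s\}$ and $\{a,b\}$.

## 3. Rewritings and Monotone Extensions

In this section we define what it means to replace a literal by an $\mathrm{LP}^{\mathcal A}_{m,a}$ program, and we reduce this to a question about Boolean functions.

Let $A$ be a literal over $V$, and let $h\notin V$ be an atom. A *module* is an $\mathrm{LP}^{\mathcal A}_{m,a}$ program with no atom of $V$ in a head. Its atoms outside $V\cup\{h\}$ are *auxiliary*. A *context* is a program without auxiliary atoms. For an interpretation $I$ over $V$, the context $\mathcal R_I$ contains the fact $x$ for each $x\in I^+$, and the rule $x\leftarrow\mathtt{not}\ x$ for each undefined $x\in V$.

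**Remark 1** Suppose that no rule outside $\mathcal R_I$ has its head in $V$. Then an atom of $V$ can belong to an unfounded set only if it is in $I^-$. Indeed, a fact has no false body literal, and $\mathtt{not}\ x$ is false only if $x$ is true. Consequently, a derivation can make an atom of $V$ true only if it is in $I^+$, and the well-founded model agrees with $I$ on $V$.

**Definition 3 (Rewriting)** A module $\mathcal Q$ is a *rewriting* of $A$ if, for every context $\mathcal R$, the models $\mathit{WF}(\mathcal Q\cup\mathcal R)$ and $\mathit{WF}(\{h\leftarrow A\}\cup\mathcal R)$ agree on all non-auxiliary atoms.

We write $\mathcal Q[I]$ for the value of $h$ in $\mathit{WF}(\mathcal Q\cup\mathcal R_I)$. The module is a *weak rewriting* of $A$ if $\mathcal Q[I]$ is the value of $A$ with respect to $I$, for every $I$ over $V$.

By Remark 1, every rewriting is a weak rewriting. Our constructions produce rewritings, and our lower bounds hold already for weak ones.

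We now consider arbitrary pairs $(P,N)$ of subsets of $V$, which may overlap. For an interpretation $I$ over $V$, let
$$\mathit{lo}(I)=(I^+,I^-),\qquad \mathit{hi}(I)=(V\setminus I^-,\ V\setminus I^+).$$
Observe that $\mathit{lo}(I)\subseteq\mathit{hi}(J)$ holds exactly when $I$ and $J$ have a common completion.

**Definition 4 (Monotone Extension)** A *monotone extension* of $A$ is a monotone function $F:2^V\times2^V\to\{0,1\}$ such that, for every $I$ over $V$:

1. $F(\mathit{lo}(I))=1$ if $A$ is true with respect to $I$;
2. $F(\mathit{hi}(I))=0$ if $A$ is false with respect to $I$.

Both conditions then hold as equivalences. Indeed, for a completion $Z\subseteq V$ of $I$ we have $\mathit{lo}(I)\subseteq(Z,V\setminus Z)\subseteq\mathit{hi}(I)$, and $F(Z,V\setminus Z)$ is the value of $A$ in $Z$.

By the observation above, every literal has a *least* monotone extension. It is 1 on $(P,N)$ exactly when $A$ is true with respect to some interpretation $I\subseteq(P,N)$.

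**Example 2** For the literal $A_1$, consider the rules $h\leftarrow s,a$ and $h\leftarrow\mathtt{not}\ s,b$. They do not form a weak rewriting, because $h$ is undefined when $a$ and $b$ are true and $s$ is undefined. Adding $h\leftarrow a,b$ repairs this. The three rules correspond to the least monotone extension
$$(s\in P\wedge a\in P)\ \vee\ (s\in N\wedge b\in P)\ \vee\ (a\in P\wedge b\in P).$$

Given a circuit for a monotone function $F$, let $\mathcal Q_F$ be the module
$$h\leftarrow A_F.\qquad\qquad \bar x\leftarrow\mathtt{not}\ x.\quad(x\in V)$$
Here $A_F$ is the monotone literal that applies $F$ to the pair $(\{x\mid x\text{ is true}\},\{x\mid\bar x\text{ is true}\})$.

**Lemma 3** If $F$ is a monotone extension of $A$, then $\mathcal Q_F$ is a rewriting of $A$.

**Proof.** Fix a context $\mathcal R$. Let $J$ be an interpretation of the non-auxiliary atoms, and let $I$ be its restriction to $V$. Extend $J$ to $\tilde J$ by making $\bar x$ true if $x$ is false, and false if $x$ is true.

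The least completion of $\tilde J$ supplies $F$ with the argument $\mathit{lo}(I)$. So $A_F$ is true with respect to $\tilde J$ exactly when $A$ is true with respect to $J$.

Let $X$ be a set of non-auxiliary atoms disjoint from $J^+$. The greatest completion of $(\tilde J^+,\tilde J^-\cup X)$ supplies the argument $\mathit{hi}(I^+,I^-\cup(X\cap V))$. So $A_F$ is false with respect to $(\tilde J^+,\tilde J^-\cup X)$ exactly when $A$ is false with respect to $(J^+,J^-\cup X)$.

Hence a step on non-auxiliary atoms is available at $J$ for $\{h\leftarrow A\}\cup\mathcal R$ if and only if it is available at $\tilde J$ for $\mathcal Q_F\cup\mathcal R$. We can therefore copy a complete derivation for the first program, updating the atoms $\bar x$ after each step. If the original ends in $J$, the copy ends in $\tilde J$.

The copy is complete. No true step adds an atom. An auxiliary member $\bar x$ of an unfounded set has $x$ true, so it is already false. The other members form an unfounded set for the first program, so they are false as well. □

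For the converse we run the alternating fixpoint construction (Van Gelder, 1993) on inputs that may be inconsistent. The point is that a single function accounts for both truth and falsity.

**Lemma 4** From a module $\mathcal Q$ one can construct in polynomial time a circuit for a monotone function $F_{\mathcal Q}$ such that, for every $I$ over $V$:

1. if $\mathcal Q[I]$ is true, then $F_{\mathcal Q}(\mathit{lo}(I))=1$;
2. if $\mathcal Q[I]$ is false, then $F_{\mathcal Q}(\mathit{hi}(I))=0$.

**Proof.** Let $B$ consist of $V$, $h$ and the atoms of $\mathcal Q$. Count constant literals as monotone. The antimonotone literals of $\mathcal Q$ are then those that hold in $\emptyset$ and fail in $B$.

For $L\subseteq V$ and $Y\subseteq B$, let $\Gamma(L,Y)$ be the least set $Z\supseteq L$ with the following property: if the monotone body literals of a rule of $\mathcal Q$ hold in $Z$ and its antimonotone ones hold in $Y$, then its head is in $Z$. The set $\Gamma(L,Y)$ grows with $L$ and shrinks as $Y$ grows. Therefore
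$$T\ \mapsto\ \Gamma\bigl(P,\Gamma(V\setminus N,T)\bigr)$$
is monotone in $T$, $P$ and $N$. Let $F_{\mathcal Q}(P,N)=1$ exactly when $h$ belongs to its least fixpoint. This function is monotone. Each fixpoint is reached within $|B|$ rounds, so unrolling the iterations gives the circuit.

*Claim.* Suppose that $T=\Gamma(I^+,U)$ and $U=\Gamma(V\setminus I^-,T)$. Then every interpretation $J$ in a derivation for $\mathcal Q\cup\mathcal R_I$ satisfies $J^+\subseteq T$ and $J^-\cap U=\emptyset$.

We use induction on the derivation, and we do not assume $T\subseteq U$. By Remark 1, a true step on $V$ adds an atom of $I^+\subseteq T$. Consider a true step by a rule of $\mathcal Q$. Its monotone literals hold in $J^+$, hence in $T$. Its antimonotone literals hold in $B\setminus J^-$, hence in $U$. So its head is in $T$.

Now let $X$ be unfounded with respect to $J$, and suppose that $X$ meets $U$. Build $U$ from $V\setminus I^-$ one atom at a time. By Remark 1 the initial set misses $X$, so the first atom of $X$ is added by some rule $r$ of $\mathcal Q$. The monotone literals of $r$ hold in a subset of $U\setminus X$, hence in $B\setminus(J^-\cup X)$. Its antimonotone literals hold in $T$, hence in $J^+$. Both $B\setminus(J^-\cup X)$ and $J^+$ are completions of $(J^+,J^-\cup X)$. Thus $r$ has no false body literal with respect to this interpretation, a contradiction. This proves the claim.

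Let $T$ be the least fixpoint for $(P,N)$, and put $U=\Gamma(V\setminus N,T)$. If $(P,N)=\mathit{lo}(I)$, the claim applies directly and gives (1). If $(P,N)=\mathit{hi}(I)$, then $U=\Gamma(I^+,T)$ and $T=\Gamma(V\setminus I^-,U)$. The claim applies with $T$ and $U$ exchanged and shows that no false atom is in $T$, which gives (2). □

**Theorem 5** For every literal $A$, each of the following can be converted into each of the others in polynomial time:

1. a rewriting of $A$;
2. a weak rewriting of $A$;
3. a circuit computing a monotone extension of $A$.

**Proof.** A rewriting is a weak rewriting. Lemma 4 leads from (2) to (3), and Lemma 3 from (3) to (1). □

Either condition of Definition 4 is easy to meet on its own.

**Proposition 6** From an evaluation circuit for $A$ one can construct in polynomial time modules $\mathcal Q_t$ and $\mathcal Q_f$ that agree with $A$ on total interpretations and satisfy the following.

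1. $\mathcal Q_t[I]$ is true exactly when $A$ is true with respect to $I$.
2. $\mathcal Q_f[I]$ is false exactly when $A$ is false with respect to $I$.
3. For every context $\mathcal R$, deleting the auxiliary atoms maps the stable models of $\mathcal Q_t\cup\mathcal R$ bijectively to those of $\{h\leftarrow A\}\cup\mathcal R$.

**Proof.** Let $F_t(P,N)=1$ exactly when $P\cap N\neq\emptyset$ or $A$ is true with respect to $(P,N)$. Let $F_f(P,N)=1$ exactly when $P\cup N=V$ and $A$ is not false with respect to $(V\setminus N,V\setminus P)$. Both functions are monotone by persistence, and both agree with $A$ on pairs $(Z,V\setminus Z)$. Put $\mathcal Q_t=\mathcal Q_{F_t}$ and $\mathcal Q_f=\mathcal Q_{F_f}$.

For any monotone $F$, the value $\mathcal Q_F[I]$ is true exactly when $F(\mathit{lo}(I))=1$, and false exactly when $F(\mathit{hi}(I))=0$. This gives (1), (2), and the agreement on total interpretations.

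For (3), a stable model $M$ of $\mathcal Q_t\cup\mathcal R$ contains $\bar x$ exactly when $x\notin M$. On sets $M$ of this form, $A_{F_t}$ and $A$ have the same value. Starting from $(\emptyset,B\setminus M)$, the atoms $\bar x\in M$ can be derived first. After that, $A_{F_t}$ and $A$ are true with respect to the same interpretations $(Z,B\setminus M)$. The remaining true steps of the two programs therefore coincide. □

## 4. Interpolation via Two-Block Literals

We now show that meeting both conditions at once is as hard as monotone interpolation (Krajíček, 1997; Pudlák, 1997).

**Definition 5 (Split Pair, Separator)** Let $\varphi$ and $\psi$ be CNF formulas whose shared variables lie in a set $W$. Suppose that the variables of $W$ occur only positively in $\varphi$ and only negatively in $\psi$. The pair $(\varphi,\psi)$ is *split* if $\varphi\wedge\psi$ is unsatisfiable.

We identify an assignment to $W$ with its set $w$ of true variables. A *separator* is a monotone function $s:2^W\to\{0,1\}$ such that $s(w)=1$ if $w$ extends to a model of $\varphi$, and $s(w)=0$ if $w$ extends to a model of $\psi$.

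Regard the variables of $W$ as atoms. For every other variable $y$, introduce two atoms $y^t$ and $y^f$. Let $V_\varphi$ and $V_\psi$ be the sets of new atoms for $\varphi$ and $\psi$, and let $V=W\cup V_\varphi\cup V_\psi$. We define four formulas over $V$.

- The formulas $p$ and $q$ arise from $\varphi$ and $\psi$, respectively, by replacing the literals $y$ and $\neg y$ with $y^t$ and $y^f$, for every $y\notin W$.
- The formula $c$ is the disjunction of $y^t\wedge y^f$ over the pairs in $V_\varphi$, and $d$ is the corresponding disjunction for $V_\psi$.

Thus $p$, $c$ and $d$ contain no negation, and in $q$ exactly the atoms of $W$ are negated. Put
$$A_{\varphi,\psi}=(p\vee c\vee d)\ \wedge\ \neg\bigl(c\wedge(q\vee d)\bigr).\tag{1}$$

**Lemma 7** The formula $A_{\varphi,\psi}$ can be written as a single #sum literal in polynomial time. If $(\varphi,\psi)$ is split, then:

1. $A_{\varphi,\psi}$ is two-block, with blocks $W\cup V_\varphi$ and $V_\psi$;
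2. for every monotone extension $F$ of $A_{\varphi,\psi}$, the function $s(w)=F(w\cup V_\varphi,\ V_\varphi)$ is a separator.

**Proof.** Let $p$ have $a$ clauses, of which $u$ are satisfied. Let $q$ have $b$ clauses, of which $v$ are satisfied. Reading $c$ and $d$ as 0 or 1, consider
$$\Sigma=(1-c)(u-a+ad)+c\,(b-1-v-bd).$$
If $c=0$, then $\Sigma\ge0$ exactly when $p\vee d$ holds. If $c=1$, then $\Sigma\ge0$ exactly when $q\vee d$ fails. So $\Sigma\ge0$ is equivalent to (1).

Write $[D]$ for the indicator of a formula $D$. Each clause of $p$ is a DNF without negation. A clause of $q$ has the form $\neg C\vee D$, where $C$ is a conjunction and $D$ a disjunction of atoms. Its indicator is $1-[C]+[C\wedge D]$. Expanding $\Sigma$ produces products of at most two indicators of DNFs without negation. Hence
$$\Sigma=\lambda_0+\sum_i\lambda_i[D_i]$$
for integers $\lambda_i$ and nonconstant DNFs $D_i$ without negation, of polynomial total size. Let $S$ contain $\langle\lambda_i,i:C\rangle$ for each term $C$ of each $D_i$. Equal tuples are counted once, so the required literal is $\#\mathtt{sum}(S)\ge-\lambda_0$.

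Now let the pair be split. If $p\wedge\neg c$ holds, the true atoms of $V_\varphi$ describe a consistent partial assignment. Together with the values on $W$, it satisfies every clause of $\varphi$. The same applies to $q\wedge\neg d$ and $\psi$. So $p\wedge\neg c\wedge q\wedge\neg d$ is unsatisfiable.

When $d$ is true, (1) reduces to $\neg c$. When $d$ is false, it reduces to $(p\wedge\neg c)\vee(c\wedge\neg q)$, and we have just seen that the first disjunct then implies $\neg q$. Therefore
$$A_{\varphi,\psi}\ \equiv\ (\neg c\wedge d)\ \vee\ \bigl((p\vee c)\wedge\neg q\wedge\neg d\bigr).\tag{2}$$

*Part 1.* Fix the atoms of $W\cup V_\varphi$, and with them $p$ and $c$. By (1), the literal is $p\vee d$ if $c$ is false and $\neg(q\vee d)$ if $c$ is true. These are monotone and antimonotone in $V_\psi$, respectively.

Now fix the atoms of $V_\psi$, and with them $d$. By (2), the literal is $\neg c$ if $d$ is true and $(p\vee c)\wedge\neg q$ if $d$ is false. These are antimonotone and monotone in $W\cup V_\varphi$, respectively.

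*Part 2.* The function $s$ is monotone because $F$ is.

Suppose that $w$ extends to a model of $\varphi$. Let $I$ make the atoms of $w$ true, set the atoms of $V_\varphi$ according to that model, and leave all other atoms undefined. In every completion $p$ holds and $c$ fails, so the literal is true by (1). Since $\mathit{lo}(I)\subseteq(w\cup V_\varphi,V_\varphi)$, we get $s(w)=1$.

Suppose that $w$ extends to a model of $\psi$. Let $J$ make the atoms of $W\setminus w$ false, set the atoms of $V_\psi$ according to that model, and leave all other atoms undefined. In every completion $q$ holds and $d$ fails, so the literal is false by (2). Since $(w\cup V_\varphi,V_\varphi)\subseteq\mathit{hi}(J)$, we get $s(w)=0$. □

The argument $(w\cup V_\varphi,V_\varphi)$ declares every atom of $V_\varphi$ both true and false, and says nothing about $V_\psi$. Direct evaluation of the literal never meets such an input. By Lemma 4, however, every $\mathrm{LP}^{\mathcal A}_{m,a}$ rewriting implicitly assigns it a value.

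## 5. The Complexity of Rewriting

In this section a rewriting may use arbitrary monotone and antimonotone aggregates. We first consider the time needed to produce it.

**Theorem 8** The following are equivalent.

1. P = NP.
2. Some polynomial-time algorithm produces a rewriting of every literal.
3. Some polynomial-time algorithm produces a weak rewriting of every two-block #sum literal.

**Proof.** (1 ⇒ 2) The least monotone extension is 1 on $(P,N)$ if some interpretation $I\subseteq(P,N)$ has only completions that satisfy $A$. This is a $\Sigma^p_2$ predicate of $(A,P,N)$. If P = NP, it is decidable in polynomial time. We can then construct a circuit for it and apply Lemma 3.

(2 ⇒ 3) This is immediate.

(3 ⇒ 1) Let $\varphi$ and $\psi$ be CNFs on disjoint variables, and take $W=\emptyset$. Run the algorithm on $A_{\varphi,\psi}$, stopping it at its time bound. Apply the construction of Lemma 4 to the output, and evaluate the resulting circuit on $(V_\varphi,V_\varphi)$. Return 0 if there is no well-formed output. This procedure always takes polynomial time.

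If exactly one of the two formulas is satisfiable, the pair is split. By Lemmas 4 and 7, the procedure then returns 1 if that formula is $\varphi$, and 0 if it is $\psi$. Thus, whenever at least one formula is satisfiable, the answer selects a satisfiable one.

We finish with the self-reduction of Selman (1979). Given a CNF $\chi$ and a variable $x$, apply the procedure to $\chi[x:=1]$ and a renamed copy of $\chi[x:=0]$, and continue with the selected formula. Each round preserves satisfiability and unsatisfiability. When no variable is left, we have decided $\chi$. □

Theorem 8 leaves room for small rewritings that are merely hard to find. We turn to their existence.

**Theorem 9** The following are equivalent. In each statement, one polynomial is required for all instances.

1. Every literal has a rewriting of size polynomial in the size of its smallest evaluation circuit.
2. Every two-block #sum literal has a weak rewriting of size polynomial in the size of the literal.
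3. Every split pair has a separator computed by a circuit, with negations allowed, of size polynomial in the size of the pair.

**Proof.** (1 ⇒ 2) By Lemma 2, two-block literals have evaluation circuits of polynomial size.

(2 ⇒ 3) Apply (2) to $A_{\varphi,\psi}$. Theorem 5 gives a small circuit for a monotone extension. By Lemma 7, fixing some of its inputs gives a separator.

(3 ⇒ 1) Let $E$ be an evaluation circuit for a literal $A$ over $V$, with the inputs counted in its size. Let $W$ consist of variables $P_x$ and $N_x$ for $x\in V$, so that assignments to $W$ are pairs $(P,N)$.

The formula $\varphi$ has private variables for a pair $I$ and for the gates of $E$. Its clauses state that $I$ is an interpretation, that the gate values are correct on input $I$, and that the output is "true". In addition, it contains
$$x\in I^+\to P_x,\qquad x\in I^-\to N_x\qquad(x\in V).$$
The formula $\psi$ states in the same way that $E$ outputs "false" on an interpretation $J$, and contains
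$$x\in J^-\to\neg P_x,\qquad x\in J^+\to\neg N_x\qquad(x\in V).$$

A model of both formulas would give $\mathit{lo}(I)\subseteq(P,N)\subseteq\mathit{hi}(J)$. Then $I$ and $J$ would have a common completion, in which $A$ both holds and fails. So the pair is split. Its size is polynomial in that of $E$, and each of its separators is a monotone extension of $A$. Lemma 3 completes the proof. □

**Corollary 10** The statements of Theorem 9 are true if NP ⊆ P/poly. They are false under each of the following assumptions:

1. NP ∩ coNP ⊄ P/poly;
2. there are one-way functions secure against circuits of polynomial size.

**Proof.** The function "$w$ extends to a model of $\varphi$" is a separator. It has circuits of polynomial size if NP ⊆ P/poly.

For the second part, assume statement 3 of Theorem 9. Let $L_1,L_0\subseteq\{0,1\}^n$ be disjoint sets accepted by nondeterministic circuits of size $m\ge n$. Let $\varphi$ express $e\in L_1$, and add the clauses $e_i\to w_i^1$ and $\neg e_i\to w_i^0$. Let $\psi$ express $e'\in L_0$, and add the clauses $e'_i\to\neg w_i^0$ and $\neg e'_i\to\neg w_i^1$. Only the variables $w_i^1$ and $w_i^0$ are shared.

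A common model would have $e=e'$, so the pair is split. Substitute $e_i$ for $w_i^1$ and $\neg e_i$ for $w_i^0$ in a separator. This gives a circuit of size polynomial in $m$ that accepts all of $L_1$ and rejects all of $L_0$. Applied to a language in NP ∩ coNP and its complement, this contradicts assumption 1.

Under assumption 2, there is a polynomial-time generator $G:\{0,1\}^k\to\{0,1\}^{3k}$ that is pseudorandom against circuits of polynomial size (Håstad, Impagliazzo, Levin, & Luby, 1999). As in the commitment scheme of Naor (1991), choose $r\in\{0,1\}^{3k}$ outside the at most $2^{2k}$ strings $G(\sigma)\oplus G(\sigma')$. Let $L_1$ be the range of $G$, and let $L_0=L_1\oplus r$.

These sets are disjoint, so a circuit $C$ of polynomial size accepts $L_1$ and rejects $L_0$. Let $\delta$ be the fraction of all strings that $C$ accepts. Then $C$ distinguishes the output of $G$ from a uniform string with advantage $1-\delta$, and the circuit $e\mapsto C(e\oplus r)$ does so with advantage $\delta$. One of these is at least $1/2$, a contradiction. □

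Being two-block, like being monotone, is a semantic property, and the algorithm in Theorem 8 must handle every #sum literal that has it. The lower bound on size does not depend on any difficulty in recognizing the property. Under assumption 1, for example, the hard literals form a single sequence that can be generated in polynomial time.

## 6. Compilation into Standard Logic Programming

For the aggregates in common use we obtain a lower bound without assumptions. Call a module *standard* if each of its aggregate literals has one of the following forms:

- #count, #sum over nonnegative integers, or #times over positive integers, with any of the four comparisons;
- #min with $<$ or $\le$, or #max with $>$ or $\ge$.

These are the monotone and antimonotone entries in Table 1 of Alviano et al. (2011). In particular, aggregate-free modules are standard.

A formula or circuit over $\wedge,\vee,\neg$ becomes an aggregate-free, nonrecursive module by introducing one atom for each gate, with $h$ for the output. In the context $\mathcal R_I$, each gate receives its value in Kleene's three-valued logic. Indeed, these values can be derived in topological order. The derivation is then complete, because the topologically first undefined gate in an unfounded set would already have Kleene value false.

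**Lemma 11** For every split pair there are aggregate-free, nonrecursive modules $\mathcal Q_t$ and $\mathcal Q_f$ of polynomial size that agree with $A_{\varphi,\psi}$ on total interpretations and satisfy the following.

1. $\mathcal Q_t[I]$ is true exactly when $A_{\varphi,\psi}$ is true with respect to $I$.
2. $\mathcal Q_f[I]$ is false exactly when $A_{\varphi,\psi}$ is false with respect to $I$.

**Proof.** Suppose that each atom occurs in a formula with only one polarity. Then one completion makes all undefined literal occurrences false, and another makes them all true. So the Kleene value of the formula is its value with respect to $I$.

Both conjuncts of (1) have this property, and a conjunction holds in all completions exactly when each conjunct does. We take for $\mathcal Q_t$ the module of (1). Both disjuncts of (2) also have the property, and a disjunction fails in all completions exactly when each disjunct does. We take for $\mathcal Q_f$ the module of (2). □

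A *monotone real circuit* has Boolean inputs and output, and its gates compute arbitrary nondecreasing real functions of at most two arguments. We use the following theorem of Pudlák (1997). Let $k=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. A monotone real circuit that accepts all graphs on $m$ vertices containing a $k$-clique, and rejects all $(k-1)$-colorable ones, has size $2^{\Omega((m/\log m)^{1/3})}$.

**Theorem 12** There are two-block #sum literals $A_m$ of size polynomial in $m$, with modules $\mathcal Q_t^m$ and $\mathcal Q_f^m$ as in Lemma 11, for which the following holds. Let $\mathcal Q$ be a standard module such that $\mathcal Q[I]$ is true whenever $\mathcal Q^m_t[I]$ is true, and false whenever $\mathcal Q^m_f[I]$ is false. Then $\mathcal Q$ has size $2^{\Omega((m/\log m)^{1/3})}$. In particular, this bound holds for every standard weak rewriting of $A_m$.

**Proof.** Let $W$ contain a variable $w_{uv}$ for each unordered pair of vertices. Let $\varphi$ have the clauses
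$$\bigvee_v y_{iv},\qquad\neg y_{iv}\vee\neg y_{jv},\qquad\neg y_{iu}\vee\neg y_{jv}\vee w_{uv}\qquad(i,j\le k,\ i\ne j,\ u\neq v),$$
which describe a $k$-clique. Let $\psi$ have the clauses
$$\bigvee_{j<k}z_{vj},\qquad\neg z_{uj}\vee\neg z_{vj}\vee\neg w_{uv}\qquad(j<k,\ u\ne v),$$
which describe a $(k-1)$-coloring. The pair is split, and we put $A_m=A_{\varphi,\psi}$. By Lemmas 4 and 11, $F_{\mathcal Q}$ is a monotone extension of $A_m$. By Lemma 7, a restriction of it separates graphs with a $k$-clique from $(k-1)$-colorable graphs. It remains to compute $F_{\mathcal Q}$ by a monotone real circuit of size polynomial in $m$ and the size of $\mathcal Q$.

Each standard aggregate literal, or its negation, tests whether a nonnegative combination of indicators of DNFs without negation reaches a threshold. For #times, take logarithms. For #min and #max, count the tuples that meet the bound. So every monotone literal of $\mathcal Q$, and the negation of every antimonotone one, has a monotone real circuit of linear size. The dual $1-g(1-x)$ of such a function has a circuit of the same size, obtained by dualizing every gate.

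Unroll the iterations in Lemma 4. Represent the stages of $\Gamma(P,\cdot)$ by their characteristic vectors. Represent the stages of $\Gamma(V\setminus N,\cdot)$ by the characteristic vectors of their complements, which on $V$ are given by $N$.

An update of the first kind applies the monotone literals to a vector of the first kind, and the duals of the negated antimonotone literals to a vector of the second kind. An update of the second kind applies the duals of the monotone literals to a vector of the second kind, and the negated antimonotone literals to a vector of the first kind. In both cases the results are combined by $\wedge$ and $\vee$. There are $O(|B|^2)$ updates, so we obtain the required circuit. Pudlák's theorem gives the bound. □

The two programs $\mathcal Q_t^m$ and $\mathcal Q_f^m$ define the same Boolean function, yet no small standard program draws the well-founded conclusions of both. Since Lemma 11 applies to every split pair, each assumption of Corollary 10 gives the same phenomenon, with a superpolynomial bound, for modules with arbitrary aggregates.

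The theorem also has a consequence for switching circuits. A circuit has a *1-hazard* (resp. *0-hazard*) at $I$ if its function is 1 (resp. 0) on all completions of $I$, while its Kleene value is undefined.

**Corollary 13** The function $A_m$ has a formula of size polynomial in $m$ without 1-hazards, and another without 0-hazards. Every circuit over $\wedge,\vee,\neg$ that computes $A_m$ without hazards of either kind has size $2^{\Omega((m/\log m)^{1/3})}$.

**Proof.** The formulas are (1) and (2). The module of a circuit without hazards is a standard weak rewriting of $A_m$. □

## 7. Related Work

Pelov et al. (2007) define well-founded and stable semantics for arbitrary aggregates. Our evaluation of literals is their ultimate approximation of an aggregate. Vanbesien, Bruynooghe, and Denecker (2022) compare this with other three-valued evaluations. Pelov, Denecker, and Bruynooghe (2003) translate aggregates into normal rules, in general at exponential cost. Listing the minimal interpretations that make a literal true, as Alviano et al. (2011) do when they use this translation, amounts to writing the least monotone extension as a DNF. Section 5 shows, under the stated assumptions, that auxiliary atoms and arbitrary monotone aggregates do not reduce the cost to a polynomial.

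Polynomial, faithful and modular translations were studied by Janhunen (2006). Alviano, Faber, and Gebser (2015) give such a translation of common aggregates into monotone ones. It uses disjunctive heads and concerns answer sets, under a semantics different from that of Proposition 6. It does not address the well-founded model.

Bessiere, Katsirelos, Narodytska, and Walsh (2009) relate CNF decompositions of constraint propagators to monotone circuits. Ikenmeyer et al. (2019) prove lower bounds for hazard-free circuits through monotone circuits for their *hazard derivatives*, and Jukna (2021) analyzes the two kinds of hazards. These are the closest methods known to us. With the monotone function of Tardos (1988), they already yield exponential gaps between unrestricted and hazard-free circuits. They give nothing against $\mathrm{LP}^{\mathcal A}_{m,a}$, where that function is a single literal.

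The derivative method does not yield Corollary 13 either. The derivative at a total input tells whether making a given set of atoms undefined makes the function undefined. For $A_m$, it has a small monotone formula, obtained from (1) at inputs where $A_m$ is true and from (2) at the others. Ikenmeyer, Komarath, and Saurabh (2023) went beyond the derivative method for formulas computing the multiplexer.

The connection between cryptography and inseparable pairs of NP sets goes back to Grollmann and Selman (1988). Krajíček and Pudlák (1998) used it to rule out feasible interpolation for strong proof systems. Corollary 10 follows their pattern. What is new here is the equivalence between rewriting and interpolation, and its realization by two-block #sum literals.

### 7.1 Comparison with Approximation Fixpoint Theory

Approximation fixpoint theory has two versions. The first (Denecker, Marek, & Truszczyński, 2000), like the four-valued semantics surveyed by Fitting (2002), uses symmetric operators on all pairs of sets. The second (Denecker, Marek, & Truszczyński, 2004) needs operators only on consistent pairs, and underlies the work of Pelov et al. (2007). The exchange of $T$ and $U$ in Lemma 4 is the symmetry of the first version.

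Our results separate the two versions computationally. Consider a symmetric approximator that extends the consistent one of the rule $h\leftarrow A$. Whether $h$ belongs to its first component at $(P,V\setminus N)$ is a monotone extension of $A$. Hence, under either assumption of Corollary 10, some consistent approximators with circuits of polynomial size have no symmetric extension with circuits of polynomial size.

## 8. Conclusion

We have studied whether monotone and antimonotone aggregates suffice to express, modularly, all ground aggregates with tractable evaluation on partial interpretations. For stable models they do. For the well-founded semantics, a polynomial-time rewriting exists only if P = NP, and rewritings of polynomial size exist only if there are no one-way functions secure against circuits. Both obstacles arise for a single #sum literal that is evaluated on four completions. Under these assumptions, a system that computes well-founded models for such literals cannot obtain them by modular preprocessing into $\mathrm{LP}^{\mathcal A}_{m,a}$, although it can easily support them directly.

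The lower bounds for arbitrary aggregates are conditional, and Theorem 8 and Corollary 10 show that unconditional ones would separate P from NP. Two questions remain open. We do not know whether statement 3 of Theorem 9 follows from the existence of small separating circuits that need not compute monotone functions. We also do not know whether programs with two-block literals can express all tractable literals with polynomial overhead.
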